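# A Short Proof of the Asymptotic Equipartition Property in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic equipartition property of Iwata, Ikeda, and Sakai for empirical sequences of a Markov decision process. The enumeration of Markov type classes is replaced by an induction that moves a loop to the front of a path. The continuity estimates for entropy are replaced by one application of $\log y\le y-1$. The error terms are explicit and independent of the policy and the environment, and the typical set may have arbitrarily small radius. We also identify a correction that the original probability statement needs under the cyclic convention.

**Keywords:** reinforcement learning, Markov decision process, asymptotic equipartition property, Markov type, stochastic complexity

## 1 Introduction

The asymptotic equipartition property (AEP) goes back to Shannon (1948). For a finite ergodic Markov chain, its usual form follows from the law of large numbers. Iwata, Ikeda, and Sakai (2006), cited below as IIS, gave a finer form for a Markov decision process (MDP). Their typical set is a divergence ball, and their main result (IIS, Theorems 3.1–3.3) describes its probability, the probability of its elements, and its size. The law of large numbers does not give this result. The radius may shrink like $(\log n)/n$ in the first statement, and the error terms in the other two are uniform over MDPs. Moreover, the lower bound on the size applies even when the ball has vanishing probability.

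The proof in IIS counts two nested families of shells from above and below, using the Markov type bounds of Davisson, Longo, and Sgarro (1981). It then compares entropies through Pinsker's inequality and a continuity lemma. Vidyasagar (2013) collects the estimates of the Markov type method in a first-principles account. The main difficulty is the lower bound on the size of a Markov type class. It can be read off from the formula of Whittle (1955) or from the BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951); see (Garivier, 2026, Lemma 37) for a recent use of this route. The most economical earlier argument we know is one half of the proof of the BEST theorem. It fixes the last exit from each state, permutes the other exits, and uses the tree of last exits to show that the resulting walk cannot stop early.

We use instead the fact that a loop at the initial state of a path can be moved to the front. An induction on the length then gives the lower bound, with no determinant, tree, or reconstruction of a walk. We also estimate the logarithm of the probability directly, so that neither Pinsker's inequality nor continuity of entropy is needed. Treating an action and its outcome as a single step removes the nested shells, and no upper bound on the size of a shell is used.

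Several ideas are borrowed. The counting inequality itself is classical. We have not seen the induction below in print, but exchanging loops is an old device (Diaconis & Freedman, 1980), and the principle that at most one exit must be avoided is familiar from the algorithm of Fleury (1883). Our second lemma applies the exponential-moment method for transport and weighted Pinsker inequalities (Bobkov & Götze, 1999; Bolley & Villani, 2005). Reeb and Wolf (2015) give sharp bounds of the same order for entropy differences. The change of measure in the proof of Theorem 3.1 is standard in the type method (Csiszár, 1998).

Section 2 fixes the notation and Section 3 states the AEP. Section 4 examines two conventions in the original statement, and Section 5 concludes. Appendix A states the two lemmas, and Appendix B contains all the proofs.

## 2 Preliminaries

Consider an MDP with states $s_1,\dots,s_I$, actions $a_1,\dots,a_J$, and rewards $r_1,\dots,r_K$. The initial state is $s_i$ with probability $q_i>0$. In state $s_i$, action $a_j$ is chosen with probability $p_{ij}$. It leads to state $s_{i'}$ and reward $r_k$ with probability $p_{iji'k}$. We write $\mathbf\Gamma^\pi=(p_{ij})$, $\mathbf\Gamma^{\mathrm T}=(p_{iji'k})$, and $\mathbf\Gamma=(\mathbf\Gamma^\pi,\mathbf\Gamma^{\mathrm T})$.

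Let $\mu=\min_i q_i$, and let $\nu$ be the smallest positive entry of $\mathbf\Gamma^{\mathrm T}$. Let $\mathbf V=(v_i)$ be a stationary distribution of the states, and let $\mathbf W=(w_{ij})$ with $w_{ij}=v_ip_{ij}$. Logarithms are natural. Terms of weight zero are omitted from entropies and divergences, and $\log(c/0)=\infty$ for $c>0$.

A *step* is a quadruple $z=(i,j,i',k)$. It leaves the state with index $i(z)=i$ and enters the state with index $i'$. There are $M=IJK$ steps leaving each state and $d=I^2JK$ steps in all. A *path* is a sequence $\boldsymbol x=(z_1,\dots,z_n)$ in which each step leaves the state entered by the preceding one. We write $q(\boldsymbol x)$ for the initial probability of its first state.

A *kernel* is a nonnegative vector $b=(b_z)$ that sums to one over the steps leaving each state. Put $P_b(\boldsymbol x)=\prod_t b_{z_t}$. The paths of length $n$ from any given state have total $P_b$-weight one. The kernel of the MDP is $\gamma_z=p_{ij}p_{iji'k}$.

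### 2.1 Empirical Sequences and Their Types

IIS assert their results with and without a cyclic convention, and we treat both cases together. Let $\mathcal X_n$ denote the set of empirical sequences of length $n$.

- In the *non-cyclic* case, the empirical sequence is the path actually followed. Thus $\mathcal X_n$ consists of all paths, and $\Pr(\boldsymbol x)=q(\boldsymbol x)P_\gamma(\boldsymbol x)$.
- In the *cyclic* case, the final state $s(n+1)$ is discarded and replaced by $s(1)$. Thus $\mathcal X_n$ consists of the closed paths. To obtain $\Pr(\boldsymbol x)$, the last factor $p_{iji'k}$ of $q(\boldsymbol x)P_\gamma(\boldsymbol x)$ is replaced by $\sum_{i''}p_{iji''k}\le1$.

In both cases,
$$
q(\boldsymbol x)P_\gamma(\boldsymbol x)\le \Pr(\boldsymbol x)\le \nu^{-1}q(\boldsymbol x)P_\gamma(\boldsymbol x)
\qquad\text{whenever }P_\gamma(\boldsymbol x)>0. \tag{1}
$$

For a path $\boldsymbol x$, let $n_z$ count the occurrences of $z$, let $n_i$ count the steps leaving $s_i$, and let $n_{ij}$ count those that do so with action $a_j$. Dividing by $n$ gives the types $(f_z)$, $\boldsymbol F_{\mathcal S}=(f_i)$, and $\boldsymbol F_{\mathcal{SA}}=(f_{ij})$. The *shell* $\mathcal C(\boldsymbol x)$ consists of the members of $\mathcal X_n$ with the same counts $n_z$. The *empirical kernel* of $\boldsymbol x$ is $\phi_z=n_z/n_{i(z)}$, with $\phi_z=1/M$ if $n_{i(z)}=0$.

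### 2.2 Divergence and Stochastic Complexity

The divergence $\mathrm D(\mathbf\Phi^\pi\|\mathbf\Gamma^\pi|\boldsymbol F_{\mathcal S})+\mathrm D(\mathbf\Phi^{\mathrm T}\|\mathbf\Gamma^{\mathrm T}|\boldsymbol F_{\mathcal{SA}})$ of IIS is
$$
\Delta(\boldsymbol x)=\sum_{i,j}f_{ij}\log\frac{n_{ij}/n_i}{p_{ij}}+\sum_{z=(i,j,i',k)}f_z\log\frac{n_z/n_{ij}}{p_{iji'k}}.
$$
Combining the logarithms gives
$$
\Delta(\boldsymbol x)=\sum_z f_z\log\frac{\phi_z}{\gamma_z}=\frac1n\log\frac{P_\phi(\boldsymbol x)}{P_\gamma(\boldsymbol x)}. \tag{2}
$$
Likewise, their stochastic complexity $\psi=\mathrm H(\mathbf\Gamma^\pi|\mathbf V)+\mathrm H(\mathbf\Gamma^{\mathrm T}|\mathbf W)$ is
$$
\psi=-\sum_{i,j}w_{ij}\log p_{ij}-\sum_{i,j,i',k}w_{ij}p_{iji'k}\log p_{iji'k}
=-\sum_z v_{i(z)}\gamma_z\log\gamma_z. \tag{3}
$$

## 3 Asymptotic Equipartition Property

**Definition 3.1 (Typical sequences)** *Let $\lambda_n,\kappa_n,\xi_n>0$. A sequence $\boldsymbol x\in\mathcal X_n$ is*

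- *$\mathbf\Gamma$-typical if $\Delta(\boldsymbol x)\le\lambda_n$;*
- *$\mathbf V$-typical if $\sum_i f_i\log(f_i/v_i)\le\kappa_n$;*
- *$\mathbf W$-typical if $\sum_{i,j}f_{ij}\log(f_{ij}/w_{ij})\le\xi_n$.*

*We write $\mathcal C^n_{\lambda_n}(\mathbf\Gamma)$ for the set of $\mathbf\Gamma$-typical sequences, and $\mathcal T_n$ for the set of its $\mathbf V$-typical members.*

Each condition depends only on the shell of $\boldsymbol x$. The following theorems are numbered as in IIS.

**Theorem 3.1 (Probability of the typical set)** *For every $n$,*
$$
\Pr(\lambda_n<\Delta<\infty)\le\nu^{-1}(n+1)^d e^{-n\lambda_n}. \tag{4}
$$
*In particular, if*
$$
n\lambda_n>(IJ+I^2JK)\log(n+1)+\log I-\log\nu, \tag{5}
$$
*then*
$$
\Pr\big(\mathcal C^n_{\lambda_n}(\mathbf\Gamma)\big)=1-\Pr(\Delta=\infty)-\varepsilon_n,
\qquad 0\le\varepsilon_n\le\frac1{I(n+1)^{IJ}}. \tag{6}
$$
*In the non-cyclic case $\Pr(\Delta=\infty)=0$. In the cyclic case it is the probability that the artificial closing transition corresponds to a zero entry of $\mathbf\Gamma^{\mathrm T}$.*

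See Appendix B.3 for the proof. Condition (5) is that of IIS. Under it, the probability of the typical set tends to one for every MDP in the non-cyclic case, and for every MDP with positive $\mathbf\Gamma^{\mathrm T}$ in the cyclic case. The term $\Pr(\Delta=\infty)$ is absent from IIS, but Section 4.1 shows that it cannot be dropped in general.

For the other two theorems, put
$$
\delta_n=\kappa_n+\lambda_n,\qquad \rho_n=\delta_n+2\sqrt{M\delta_n},
$$
$$
\zeta_n=\rho_n+\lambda_n+\frac{(I+d)(1+\log n)}n,\qquad \eta_n=\rho_n+\frac{\log I}n.
$$
These quantities do not depend on $\mathbf\Gamma$, and they tend to zero whenever $\kappa_n,\lambda_n\to0$.

**Theorem 3.2 (Equi-probability of typical sequences)** *Every $\boldsymbol x\in\mathcal T_n$ satisfies*
$$
\frac{\log\nu}n-\rho_n\le-\frac1n\log\Pr(\boldsymbol x)-\psi\le-\frac{\log\mu}n+\rho_n. \tag{7}
$$

**Theorem 3.3 (Number of typical sequences)** *If $\boldsymbol x\in\mathcal T_n$, then*
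$$
e^{n(\psi-\zeta_n)}\le|\mathcal C(\boldsymbol x)|\le|\mathcal T_n|\le e^{n(\psi+\eta_n)}. \tag{8}
$$

The proofs are in Appendices B.4 and B.5. Neither theorem requires (5) or the $\mathbf W$-typicality assumed by IIS. If $\boldsymbol x$ is typical in all three senses, then the set of all such sequences lies between $\mathcal C(\boldsymbol x)$ and $\mathcal T_n$, so (8) bounds its size too. Section 4.2 treats the whole of $\mathcal C^n_{\lambda_n}(\mathbf\Gamma)$.

**Remark 3.1** For fixed $I,J,K$, the rates are at least as good as the original ones. The bound (4) is smaller than (IIS, Eq. (88)) by the factor $I(n+1)^{IJ}$. Also, $\rho_n=O(\sqrt{\kappa_n}+\sqrt{\lambda_n})$, whereas (IIS, Eq. (89)) has order $\sqrt{\kappa_n}+\sqrt{\xi_n}+\sqrt{\lambda_n}\log(1/\lambda_n)$.

## 4 The Role of the Conventions

This section explains the form of the statements above. It is not used in their proofs.

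### 4.1 The Closing Transition

**Example 4.1 (A forbidden closing transition)** Let $I=2$, $J=K=1$, and $q_1=q_2=1/2$. From $s_1$ the process moves to either state with probability $1/2$, and from $s_2$ it always moves to $s_1$. This chain is irreducible and aperiodic, with $\mathbf V=(2/3,1/3)$. The event $s(1)=s(n)=s_2$ has probability tending to $1/6$. On this event the cyclic convention inserts the forbidden transition $s_2\to s_2$, so $\Delta=\infty$.

Thus the uncorrected probability statement is false for this MDP under the cyclic convention, whatever $\lambda_n$ is. Equation (6) gives the exact asymptotic correction.

### 4.2 Typicality of the State Sequence

The upper bound of IIS on the number of typical sequences uses $\mathbf V$- and $\mathbf W$-typicality for every shell counted (IIS, Eq. (103)). One may also read their statement as counting all $\mathbf\Gamma$-typical sequences. The next theorem covers that reading under their standing ergodicity assumption.

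**Theorem 4.1 (The whole $\mathbf\Gamma$-typical set)** *Fix an MDP whose stationary distribution $\mathbf V$ is unique, and let $\lambda_n\to0$. There is a sequence $\rho'_n\to0$ such that Theorems 3.2 and 3.3 hold with $\mathcal C^n_{\lambda_n}(\mathbf\Gamma)$ in place of $\mathcal T_n$, and with $\rho'_n$ in place of $\rho_n$ throughout.*

The proof is in Appendix B.6. Under this reading the error term must depend on the MDP.

**Example 4.2 (Slow switching)** Let $I=K=2$, $J=1$, and $\lambda_n=n^{-1/2}$, where $n$ is a large multiple of four. The state changes with probability $2/n$ at each step. Independently of the change, the reward is uniform in $s_1$ and constant in $s_2$. Then $\mathbf V=(1/2,1/2)$ and $\psi\to\frac12\log2$.

Take a closed path whose first $n/2$ steps leave $s_1$, with the two rewards equally frequent, and whose other steps leave $s_2$ with the constant reward. It has state type $\mathbf V$ and $\Delta=O((\log n)/n)$, so it is typical in all three senses. However, the $\binom n{n/2}$ paths that stay in $s_1$ with equally frequent rewards have $\Delta=-\log(1-2/n)\le\lambda_n$. The whole $\mathbf\Gamma$-typical set therefore has exponent at least $\log2$.

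## 5 Conclusions

The AEP for empirical sequences follows from a change of measure, the inequality $\log y\le y-1$, and an induction that moves one loop. Theorems 3.1–3.3 hold at every finite length and require no ergodicity. Uniqueness of the stationary distribution is needed only to remove the condition on the state type.

## A Related Theorems

The first lemma says that a shell is large.

**Lemma A.1 (Size of a shell)** *For a path $\boldsymbol x$, put $B(\boldsymbol x)=\prod_{i:n_i>0}(n_i-1)!$. If $\boldsymbol x\in\mathcal X_n$ has empirical kernel $\phi$, then*
$$
|\mathcal C(\boldsymbol x)|\ge\frac{B(\boldsymbol x)}{\prod_z n_z!}\ge\frac{(en)^{-(I+d)}}{P_\phi(\boldsymbol x)}. \tag{9}
$$

The second says that typical paths have nearly the same weight.

**Lemma A.2 (Weight of a typical path)** *Every $\boldsymbol x\in\mathcal T_n$ satisfies*
$$
\Big|-\frac1n\log P_\gamma(\boldsymbol x)-\psi\Big|\le\rho_n. \tag{10}
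$$

## B Proofs

### B.1 Proof of Lemma A.1

Label the steps of a path $\boldsymbol x$ so that they are all distinct. We claim that at least $B(\boldsymbol x)$ orderings of them form a path with the same first and last states as $\boldsymbol x$. We use induction on $n$, over all paths, closed or not. The case $n=1$ is clear.

Let $\boldsymbol x$ start at $s_i$, and put $m=n_i$. Cutting before each step that leaves $s_i$ gives
$$
\boldsymbol x=L_1\cdots L_{m-1}R,
$$
where each $L_h$ starts and ends at $s_i$. Moving any $L_h$ to the front gives a path with the same endpoints. Hence at least $\max(m-1,1)$ different steps can come first, where for $m=1$ we use $\boldsymbol x$ itself. In each case the rest is a path $\boldsymbol x'$ of length $n-1$, in which $n_i$ has dropped by one and the other state counts are unchanged. By induction it can be reordered in at least $B(\boldsymbol x')=B(\boldsymbol x)/\max(m-1,1)$ ways. This proves the claim.

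If $\boldsymbol x\in\mathcal X_n$, erasing the labels gives members of $\mathcal C(\boldsymbol x)$, each at most $\prod_z n_z!$ times. This is the first inequality in (9).

For the second, comparing sums with $\int_1^m\log y\,dy$ gives $(m-1)!\le e(m/e)^m\le m!$. So for $1\le m\le n$, both $(m-1)!$ and $m!$ are within a factor $en$ of $(m/e)^m$. Apply this to the nonzero counts, of which there are at most $I+d$. Since $\sum_i n_i=\sum_z n_z$, the powers of $e$ cancel, leaving $\prod_i n_i^{n_i}/\prod_z n_z^{n_z}=1/P_\phi(\boldsymbol x)$. ∎

### B.2 Proof of Lemma A.2

The numbers $u_z=v_{i(z)}\gamma_z$ form a probability vector. By (2),
$$
\sum_z f_z\log\frac{f_z}{u_z}=\sum_i f_i\log\frac{f_i}{v_i}+\Delta(\boldsymbol x)\le\delta_n.
$$
In particular $f_z=0$ whenever $u_z=0$, so we may restrict all sums to $u_z>0$. Put $\ell_z=-\log\gamma_z\ge0$. Then
$$
\sum_z f_z\ell_z=-\frac1n\log P_\gamma(\boldsymbol x),\qquad
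\sum_z u_z\ell_z=\psi,\qquad
\sum_z u_ze^{\ell_z}=\sum_z v_{i(z)}\le M.
$$
For $|\theta|\le1$, the exponential series gives $e^{\theta\ell_z}\le1+\theta\ell_z+\theta^2e^{\ell_z}$. Using $\log y\le y-1$, we get
$$
\theta\sum_z f_z\ell_z-\delta_n
\le\sum_{z:f_z>0}f_z\log\frac{u_ze^{\theta\ell_z}}{f_z}
\le\sum_z u_ze^{\theta\ell_z}-1
\le\theta\psi+\theta^2M.
$$
The two choices $\theta=\pm\sqrt{\delta_n}/(\sqrt{\delta_n}+\sqrt M)$ give
$$
\Big|\sum_z f_z\ell_z-\psi\Big|\le\frac{\delta_n}{|\theta|}+|\theta|M\le\rho_n. \qquad∎
$$

### B.3 Proof of Theorem 3.1

Take a shell $\mathcal C$ on which $\lambda_n<\Delta<\infty$, and let $\phi$ be its empirical kernel. By (1) and (2),
$$
\Pr(\mathcal C)\le\nu^{-1}e^{-n\lambda_n}\sum_{\boldsymbol y\in\mathcal C}q(\boldsymbol y)P_\phi(\boldsymbol y)\le\nu^{-1}e^{-n\lambda_n}.
$$
A shell is specified by $d$ counts in $\{0,\dots,n\}$, so summing over shells gives (4). Substituting (5) gives (6).

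Finally, $\Delta(\boldsymbol x)=\infty$ exactly when $P_\gamma(\boldsymbol x)=0$. Almost surely, every action and transition that actually occurs has positive probability. Hence only the artificial closing transition can contribute a zero factor. ∎

### B.4 Proof of Theorem 3.2

By (1), $\mu P_\gamma(\boldsymbol x)\le\Pr(\boldsymbol x)\le\nu^{-1}P_\gamma(\boldsymbol x)$. Take logarithms and apply (10). ∎

### B.5 Proof of Theorem 3.3

The paths of length $n$ have total $P_\gamma$-weight $I$. By (10), each member of $\mathcal T_n$ has weight at least $e^{-n(\psi+\rho_n)}$. Hence $|\mathcal T_n|\le Ie^{n(\psi+\rho_n)}=e^{n(\psi+\eta_n)}$.

Also $\mathcal C(\boldsymbol x)\subseteq\mathcal T_n$, and (9), (2), and (10) give
$$
|\mathcal C(\boldsymbol x)|\ge(en)^{-(I+d)}\,\frac{e^{-n\Delta(\boldsymbol x)}}{P_\gamma(\boldsymbol x)}\ge e^{n(\psi-\zeta_n)}. \qquad∎
$$

### B.6 Proof of Theorem 4.1

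Let $\rho'_n$ be the maximum of the left side of (10) over $\mathcal C^n_{\lambda_n}(\mathbf\Gamma)$, or zero if this set is empty. Appendices B.4 and B.5 use $\mathbf V$-typicality only through (10), so it suffices to show that $\rho'_n\to0$.

Otherwise, choose maximizing paths along a subsequence on which $\rho'_n$ stays bounded away from zero and the types $(f_z)$ converge to some $(f_z^*)$. By (2), $\Delta$ is the divergence of the probability vector $(f_z)$ from $(f_{i(z)}\gamma_z)$. Divergence is lower semicontinuous and vanishes only for equal vectors. Since $\Delta\to0$, we obtain $f_z^*=f_{i(z)}^*\gamma_z$.

The numbers of times a path enters and leaves a state differ by at most one. Therefore
$$
f_{i'}^*=\sum_{i,j,k}f_i^*\,p_{ij}\,p_{iji'k}\qquad\text{for every }i'.
$$
Thus $(f_i^*)$ is stationary, and so it equals $\mathbf V$. A $\mathbf\Gamma$-typical path uses only steps with $\gamma_z>0$, so by (3),
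$$
-\frac1n\log P_\gamma(\boldsymbol x)=-\sum_{z:\gamma_z>0}f_z\log\gamma_z\longrightarrow\psi
$$
along the subsequence. This is a contradiction. ∎

## References

Bobkov, S. G., & Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, *163*(1), 1–28.

Bolley, F., & Villani, C. (2005). Weighted Csiszár-Kullback-Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse*, *14*(3), 331–352.

Csiszár, I. (1998). The method of types. *IEEE Transactions on Information Theory*, *44*(6), 2505–2523.

Davisson, L. D., Longo, G., & Sgarro, A. (1981). The error exponent for the noiseless encoding of finite ergodic Markov sources. *IEEE Transactions on Information Theory*, *27*(4), 431–438.

Diaconis, P., & Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability*, *8*(1), 115–130.

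Fleury. (1883). Deux problèmes de géométrie de situation. *Journal de Mathématiques Élémentaires*, 257–261.

Garivier, A. (2026). *The exhaustive Peres transform: Extraction and universal coding*. arXiv:2610.26396.

Iwata, K., Ikeda, K., & Sakai, H. (2006). The asymptotic equipartition property in reinforcement learning and its relation to return maximization. *Neural Networks*, *19*(1), 62–75.

Reeb, D., & Wolf, M. M. (2015). Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*, *61*(3), 1458–1473.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal*, *27*, 379–423, 623–656.

van Aardenne-Ehrenfest, T., & de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, *28*, 203–217.

Vidyasagar, M. (2013). *An elementary derivation of the large deviation rate function for finite state Markov chains*. arXiv:1309.3663.

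Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B*, *17*(2), 235–242.
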